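# Which Cost Regularizers Make Optimal Transport Across Spaces a Distance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cost-regularized optimal transport (OT) matches measures in two Euclidean spaces by learning a penalized linear transform between them. Two penalties give back known distances: inner-product Gromov–Wasserstein (GW) and Wasserstein Procrustes. We ask which other penalties give a distance once the self-transport terms are subtracted. A penalty on the entries does so in all dimensions if and only if its conjugate is an even power series with nonnegative coefficients. This is also the exact condition for every dataset to be optimally matched to its own copy, and no thresholding penalty meets it. In dimension $d$, the $\ell_q$ penalty gives a distance if and only if the conjugate exponent $p$ is an even integer or $p\ge 2d-1$. For penalties on singular values, we introduce a scalar profile and show that, under a necessary growth bound, its convexity is necessary and its operator convexity is sufficient. This yields distances for the soft orthogonality and log-determinant penalties. Among all spectral penalties, only GW and Procrustes give distances with midpoints.

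## 1 Introduction

OT across spaces serves two purposes. Its coupling matches two datasets, and its value measures how far apart they are. For GW (Mémoli, 2011) and Wasserstein Procrustes (Grave et al., 2019), that value is a squared distance between measures up to isometry, which justifies using it to cluster or average datasets.

**Structure or geometry?** Sebbouh, Cuturi and Peyré (2024) view both methods as linear OT with a learned cost $-\langle Mx,y\rangle$ and a regularizer $\mathcal R(M)$. They then change $\mathcal R$ to make $M$ sparse or low-rank. Their analysis concerns algorithms and Monge maps. It does not address whether the new objectives still measure a distance, or even whether they match a dataset to itself.

**Why gluing is not enough.** The usual proof of the triangle inequality glues two couplings. For Procrustes one also composes two rotations. Two penalized transforms, however, need not compose into a transform with a controlled penalty. We will see that the answer depends on fine analytic properties of the penalty.

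**Contributions.**

- We classify the entrywise penalties that give a distance in all dimensions (Prop. 3.1), and do the same for penalties on columns (Prop. 3.5).
- We find the exact exponents for which the $\ell_q$ penalty gives a distance in dimension $d$ (Prop. 3.2). The main tool is a sharp version of the FitzGerald–Horn theorem for vectors with few negative entries (Lemma 3.3).
- We give a necessary condition and a sufficient condition for spectral penalties (Prop. 4.2). They differ only by "convex" versus "operator convex".
- We show that GW and Procrustes are the only spectral distances with midpoints (Prop. 4.3).

The closest results concern Schatten norms. Sra (2026) and Vuong and Osaka (2026) proved that $\operatorname{tr}A^p+\operatorname{tr}B^p-2\|A^{1/2}B^{1/2}\|_{S_p}^p$ is a squared distance on positive matrices for $1\le p\le2$. This answered questions of Lin and van den Driessche (2014) and of Komálovics and Molnár (2024). Vuong and Osaka also showed that the range is sharp. Their proof uses the convexity theorem of Carlen and Lieb (2008), and Sra's uses complex interpolation. Both treat powers only, which are the linear profiles in Section 4.

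For entrywise powers, the theorem of FitzGerald and Horn (1977), as extended to signed entries by Hiai (2009), would give our triangle inequality for $p\ge3d-2$. We obtain the optimal value $2d-1$. Even exponents also appear in the same-space robust OT of Jawanpuria et al. (2020). Penalties given by Schatten-ball constraints go back to Alvarez-Melis et al. (2019).

**Notations.** $\mathcal P_d$ is the set of compactly supported probability measures on $\mathbb R^k$ with $k\le d$, and $\mathcal P=\bigcup_d\mathcal P_d$. For a coupling $\pi\in\Pi(\alpha,\beta)$, set $C_\pi=\int yx^\top\,\mathrm d\pi$ and $\Sigma_\alpha=\int xx^\top\mathrm d\alpha$. The entrywise product is $\circ$, and $\varphi[G]$ is $\varphi$ applied entrywise. All proofs are in the appendix.

## 2 Cost-Regularized OT as a Discrepancy

Let $r:[0,\infty)\to[0,\infty]$ satisfy $\inf r=0$ and $r(\mu)/\mu\to\infty$, and be finite at some $\mu>0$. It need not be convex. Its conjugate
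$$f(t)=\sup_{\mu\ge0}\ \mu|t|-r(\mu)$$
is finite, even, convex and not identically zero, with $f(0)=0$. We consider three types of regularizer.

| Type | $\mathcal R(M)$ | $F(C):=\mathcal R^*(C)$ |
|---|---|---|
| entrywise | $\sum_{i,j}r(\lvert M_{ji}\rvert)$ | $\sum_{i,j}f(C_{ji})$ |
| columnwise | $\sum_i r(\lVert M_{:i}\rVert)$ | $\sum_i f(\lVert C_{:i}\rVert)$ |
| spectral | $\sum_k r(\sigma_k(M))$ | $\sum_k f(\sigma_k(C))$ |

The last formula follows from von Neumann's trace inequality. As in Sebbouh et al. (2024, Prop. 3.1), with no entropic term,
$$\mathcal R\mathrm{OT}(\alpha,\beta):=\inf_{\pi,M}\int-\langle Mx,y\rangle\,\mathrm d\pi+\mathcal R(M)=-\max_{\pi\in\Pi(\alpha,\beta)}F(C_\pi).$$
We subtract the self-transport terms, as is done for Sinkhorn divergences (Feydy et al., 2019).

**Problem 2.1.** Let
$$\mathcal D(\alpha,\beta)=2\,\mathcal R\mathrm{OT}(\alpha,\beta)-\mathcal R\mathrm{OT}(\alpha,\alpha)-\mathcal R\mathrm{OT}(\beta,\beta).$$
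Call $\mathcal R$ *metric* on a class of measures if, on that class, $\mathcal D$ is nonnegative and symmetric and $\sqrt{\mathcal D}$ satisfies the triangle inequality. Which regularizers are metric?

### 2.1 Examples

**Inner-product GW.** For $r(\mu)=\mu^2/2$, the three types coincide and
$$2\mathcal D=\min_\pi\iint(\langle x,x'\rangle-\langle y,y'\rangle)^2\,\mathrm d\pi\,\mathrm d\pi.$$

**Wasserstein Procrustes.** The spectral constraint $\sigma_1(M)\le1$ gives $f(t)=|t|$. After padding with zeros to a common dimension, $\mathcal D=\min_{\pi,O}\int\|Ox-y\|^2\mathrm d\pi$ over orthogonal $O$.

**Sparse and low-rank transforms.** The $\ell_1$, $\ell_{1,2}$ and nuclear penalties of Sebbouh et al. are the three types with $f(t)=\frac12(|t|-\lambda)_+^2$. Their rank penalty is spectral with $f(t)=(t^2/2-\lambda)_+$.

### 2.2 From measures to features

A *family* is a finite tuple $X=(X_1,\dots,X_k)$ of vectors in a real Hilbert space. Set
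$$\Phi(X,Y)=F\big([\langle Y_j,X_i\rangle]_{j,i}\big),\qquad \Delta(X,Y)=\Phi(X,X)+\Phi(Y,Y)-2\Phi(X,Y).$$
The coordinates of $x$ and of $y$ form two families in $L^2(\pi)$, and for them $\Phi=F(C_\pi)$.

**Lemma 2.2.**

(a) Suppose $\Delta\ge0$ on families of length at most $d$. Then on $\mathcal P_d$ the identity coupling is optimal for $(\alpha,\alpha)$, and $\mathcal D(\alpha,\beta)=\min_\pi\Delta$. If $\sqrt\Delta$ is also a pseudometric on these families, then $\mathcal R$ is metric on $\mathcal P_d$.

(b) For any families $X^1,\dots,X^m$, there are finitely supported measures with $\mathcal D(\alpha_a,\alpha_b)=\Delta(X^a,X^b)$ for all $a,b$.

When $\Phi$ is symmetric, we test the triangle inequality with weights $\tau_0=1-\tau$ and $\tau_1=\tau$:
$$\begin{aligned}Q_\tau&:=\sum_{a,b\in\{0,1\}}\tau_a\tau_b\Phi(X^a,X^b)-2\sum_a\tau_a\Phi(X^a,Z)+\Phi(Z,Z)\\&=\tau_0\Delta(X^0,Z)+\tau_1\Delta(X^1,Z)-\tau_0\tau_1\Delta(X^0,X^1).\end{aligned}\tag{1}$$
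For $u,v\ge0$ we have $\inf_\tau(u^2/\tau_1+v^2/\tau_0)=(u+v)^2$. So if $\Delta\ge0$, the triangle inequality through $Z$ holds if and only if $Q_\tau\ge0$ for all $\tau\in(0,1)$.

## 3 Distances from Penalties on Entries

### 3.1 All dimensions

**Proposition 3.1.** For an entrywise regularizer, the following are equivalent.

1. For every $\alpha\in\mathcal P$, the identity coupling is optimal for $\mathcal R\mathrm{OT}(\alpha,\alpha)$.
2. $\mathcal D\ge0$ on $\mathcal P$.
3. $\mathcal R$ is metric on $\mathcal P$.
4. $f(t)=\sum_{k\ge1}a_kt^{2k}$ on $\mathbb R$, with all $a_k\ge0$.

Thus an entrywise penalty either gives a distance or fails to match some dataset to itself. The proof reduces the question to Schoenberg's theorem on positive definite functions.

### 3.2 Fixed dimension

Bounding the dimension admits more penalties, and separates nonnegativity from the triangle inequality.

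**Proposition 3.2.** Let $\mathcal R(M)=\frac1q\sum_{i,j}|M_{ji}|^q$ with $1<q<\infty$, and let $p=q/(q-1)$.

(a) $\mathcal D\ge0$ on $\mathcal P_d$ if and only if $p$ is an even integer or $p\ge2d-2$.

(b) $\mathcal R$ is metric on $\mathcal P_d$ if and only if $p$ is an even integer or $p\ge2d-1$.

In every remaining case there is a counterexample made of two-point measures.

The form (1) involves up to $3d$ vectors, but at most $d$ of them have negative weight. The next lemma shows that only this last number matters.

**Lemma 3.3.** Let $k\ge1$ and $p\ge2k-1$. If $G$ is a real positive semidefinite matrix of any size and $v$ has at most $k$ negative entries, then
$$\sum_{i,j}v_iv_j|G_{ij}|^p\ge0.$$

The case $k=1$, $p\le2$ also follows from Vuong and Osaka (2026, Prop. 2.3). The counterexamples for Prop. 3.2 show that $2k-1$ cannot be lowered.

These distances treat the features as an unordered list.

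**Proposition 3.4.** In the metric cases of Props. 3.1 and 3.2, suppose that $f$ is not quadratic and that $\Sigma_\alpha,\Sigma_\beta$ are invertible. Then $\mathcal D(\alpha,\beta)=0$ if and only if $\beta$ is obtained from $\alpha$ by permuting coordinates and changing their signs.

**Penalties on columns.** These give nothing beyond GW.

**Proposition 3.5.** A columnwise regularizer is metric on $\mathcal P$ if and only if $f(t)=ct^2$.

## 4 Distances from Penalties on Singular Values

For spectral regularizers, $\Phi(X,Y)$ depends only on $A=\sum_iX_iX_i^\top$ and $B=\sum_jY_jY_j^\top$. We write
$$\Phi(A,B)=\operatorname{tr}f\big((A^{1/2}BA^{1/2})^{1/2}\big).$$
Here $\Phi$ is symmetric and $\Delta\ge0$ for every $f$ (Appendix C). Only the triangle inequality is in question.

### 4.1 The profile of a penalty

**Definition 4.1 (Profile).** Suppose $f$ is $C^2$ on $(0,\infty)$ with $f'>0$. Then $w(t)=tf'(t)$ is an increasing bijection of $(0,\infty)$. The *profile* $h$ is defined by
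$$h(w(t))=t\,w'(t).$$

Convexity of $f$ means $h(w)\ge w$. The power $t^p$ has profile $pw$, so Procrustes and GW have profiles $w$ and $2w$. Recall that $h$ is *operator convex* if $A\mapsto h(A)$ is convex in the semidefinite order, on positive definite matrices of every size.

**Proposition 4.2.** Let $\mathcal R$ be spectral.

(a) If $\mathcal R$ is metric on $\mathcal P$, then $f$ has a profile $h$, which is **convex** and satisfies $h(w)\le2w$.

(b) If $f$ has a profile $h$ which is **operator convex** and satisfies $h(w)\le2w$, then $\mathcal R$ is metric on $\mathcal P$. In that case $\mathcal D(\alpha,\beta)=0$ if and only if, after padding with zeros, $\beta$ is an orthogonal image of $\alpha$.

The hypothesis of (b) is equivalent to asking that $h(w)/w$ be operator monotone with values in $[1,2]$ (Bhatia, 1997, Thm. V.2.9). Constant ratios give the theorem of Sra and of Vuong and Osaka. The convexity in (a) is the scalar criterion of Chen, Chen and Rao (2008), which we derive without assuming smoothness.

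We do not determine which profiles that are convex but not operator convex give a distance.

### 4.2 Midpoints

A *midpoint* of $\alpha$ and $\beta$ is a measure $\gamma\in\mathcal P$, in any dimension, with $\mathcal D(\alpha,\gamma)=\mathcal D(\gamma,\beta)=\frac14\mathcal D(\alpha,\beta)$.

**Proposition 4.3.** A spectral regularizer is metric on $\mathcal P$, with a midpoint for every pair of measures, if and only if $f(t)=c|t|$ or $f(t)=ct^2$.

So any other spectral distance, including the Schatten distances with $1<p<2$, fails to be geodesic.

## 5 Applications

### 5.1 Sparse transforms

The optimal transform for a given coupling is a subgradient of $F$ at $C_\pi$. It sets all small entries, columns or singular values to zero exactly when $f$ vanishes near $0$. Props. 3.1, 3.5 and 4.2 each rule this out. In particular, **the $\ell_1$, $\ell_{1,2}$, nuclear and rank penalties are not metric for any $\lambda>0$.**

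**A dataset that is not matched to itself.** Take orthogonal vectors $a,b$ of norm $\sqrt3$ in the plane $x_1+x_2+x_3=0$. Let $\alpha$ be uniform on $\{\pm a,\pm b\}$. Then $\Sigma_\alpha$ has diagonal entries $1$ and other entries $-1/2$. The quarter turn $a\mapsto b$, $b\mapsto-a$ has cross-moment $C=\frac12(ba^\top-ab^\top)$, whose six nonzero entries are $\pm\sqrt3/2$. For the $\ell_1$ penalty with $0<\lambda\le1/2$,
$$F(C)-F(\Sigma_\alpha)=\tfrac32\lambda\,(4-2\sqrt3-\lambda)>0.$$
The inequality is strict, so it survives a small perturbation that removes all symmetries of the four points. The perturbed cloud has a unique isometric matching with its copy, and the $\ell_1$ objective rejects it.

**Metric substitutes.** The exponents $q=4/3,\,6/5,\,8/7,\dots$ approach $\ell_1$ and are metric in every dimension. So is the hyperbolic entropy of Ghai et al. (2020),
$$r(\mu)=\mu\operatorname{arcsinh}(\mu/\delta)-\sqrt{\mu^2+\delta^2}+\delta,\qquad f(t)=\delta(\cosh t-1).$$
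The update of $M$ in the proximal algorithm of Sebbouh et al. remains explicit. It is the entrywise cube of $C_\pi$ for $q=4/3$, and $\delta\sinh[C_\pi]$ for the hyperbolic entropy.

### 5.2 Nearly orthogonal transforms

Let $d_x\ge d_y$. Multiplying $r$ by $\lambda>0$ replaces $h(w)$ by $\lambda h(w/\lambda)$, so it is enough to check one value of $\lambda$. Below, $\mu=f'(t)\ge1$.

**Soft orthogonality.** For $\frac14\|MM^\top-I\|_F^2$, we have $t=\mu^3-\mu$ and $w=\mu^4-\mu^2$. Hence
$$\frac{h(w)}w=\frac{4\sqrt{1+4w}}{1+3\sqrt{1+4w}}.$$

**Log-determinant.** For $\frac12(\|M\|_F^2-d_y-\log\det MM^\top)$, we have $t=\mu-1/\mu$ and $w=\mu^2-1$. Hence
$$\frac{h(w)}w=\frac{2(w+1)}{w+2}.$$

Both ratios are operator monotone with values in $[1,2]$. Both penalties therefore give distances, at every regularization strength. The second cannot be obtained by summing Schatten distances. A mixture $\int_1^2t^p\,\mathrm d\nu(p)$ is an entire function of $\log t$, whereas $f'(t)=(t+\sqrt{t^2+4})/2$ is not.

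**Conclusion.** Thresholding the transform is incompatible with having a distance, but many smooth penalties keep one. The classification is complete for entrywise and columnwise penalties in unbounded dimension, for $\ell_q$ penalties in each dimension, and for spectral distances with midpoints. The gap between the two conditions of Prop. 4.2 remains open.

# Supplementary Material

## A Appendix for Section 2

### A.1 Proof of Lemma 2.2

(a) If $X$ and $X'$ both have law $\alpha$, then $\Delta(X,X')\ge0$ reads $\Phi(X,X')\le F(\Sigma_\alpha)$. So the identity coupling is optimal, and $\mathcal D=\min_\pi\Delta$. For the triangle inequality, glue optimal couplings of $(\alpha_0,\gamma)$ and $(\gamma,\alpha_1)$. This gives three families in one $L^2$ space, to which the triangle inequality for $\sqrt\Delta$ applies.

(b) Let $\Omega$ be a uniform probability space on $N\ge2$ points, where $N$ exceeds the dimension of the span of all the given vectors. Choose a unit vector $\ell\in L^2(\Omega)$ with distinct positive values, and embed that span isometrically in $\ell^\perp$. Let $\alpha_a$ be the law of $(X^a,L\ell)$, with $L$ large.

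Each $\alpha_a$ is uniform on $N$ distinct points. Since $F$ is convex, its maximum over couplings is attained at a permutation. The identity gives a block diagonal cross-moment, of value
$$\Phi(X^a,X^b)+f(L^2)\ge f(L^2).$$

Any other permutation $\sigma$ has $\varrho=\langle\ell,\ell(\sigma(\cdot))\rangle\in(0,1)$. Its cross-moment is $\varrho L^2E+O(L)$, where $E$ has a single entry $1$, in the last corner. By convexity of $F$, its value is at most
$$\varrho f(L^2)+\kappa f(\kappa L)\le(\varrho+\kappa^2/L)f(L^2),$$
with $\kappa$ independent of $L$. For large $L$ this is less than $f(L^2)$. So the identity is optimal for all pairs, including $a=b$, and the terms $f(L^2)$ cancel in $\mathcal D$. ∎

## B Appendix for Section 3

### B.1 Proof of Proposition 3.1

Assume 4. Then $\Phi(X,Y)=\langle T_X,T_Y\rangle$ with $T_X=\bigoplus_k\sqrt{a_k}\sum_iX_i^{\otimes2k}$. Hence $\sqrt\Delta=\|T_X-T_Y\|$, and Lemma 2.2(a) gives 1, 2 and 3. Clearly 3 implies 2.

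Each of 1 and 2 implies that $\Delta\ge0$ on all families. For 2 this is Lemma 2.2(b). For 1, realize $X$ and $Y$ as functions on a finite uniform space $\Omega$. On the uniform space $\Omega\times\{0,1\}$, let $\mathbf 1_0,\mathbf 1_1$ be the indicators of the two halves, and set
$$U=\sqrt2\,(X\mathbf 1_0,\,Y\mathbf 1_1),\qquad U'=\sqrt2\,(X\mathbf 1_1,\,Y\mathbf 1_0).$$
These have the same law, so
$$2\Phi(X,Y)=\Phi(U,U')\le\Phi(U,U)=\Phi(X,X)+\Phi(Y,Y).$$

Now assume $\Delta\ge0$, and take vectors $u_i$ and integers $n_i$. Put $u_i$ into $X$ with multiplicity $n_i$ if $n_i>0$, and into $Y$ with multiplicity $-n_i$ otherwise. An empty family is replaced by the zero vector. This gives $\sum n_in_jf(\langle u_i,u_j\rangle)\ge0$. By scaling and density, $f[G]\succeq0$ for every real $G\succeq0$.

By the theorem of Schoenberg (1942) and Rudin (1959), a continuous function on $\mathbb R$ with this property is an everywhere convergent power series with nonnegative coefficients. Since $f$ is even and $f(0)=0$, we obtain 4. ∎

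### B.2 Proof of Lemma 3.3

Let $\varphi(t)=|t|^p$. For an index set $S$, let $\mathcal C_S$ be the set of sums $P+N$ in which $P\succeq0$ and $N$ is symmetric, entrywise nonnegative, and zero on the rows and columns in $S$. This convex cone is closed, because a bound on $P+N$ bounds the diagonal of $P$, and hence $P$.

If $S$ contains all negative coordinates of $v$, then $v^\top(P+N)v\ge0$. So it suffices to prove, by induction on $k=|S|\ge1$, that
$$G\succeq0,\quad p\ge2k-1\quad\Longrightarrow\quad\varphi[G]\in\mathcal C_S.$$

We use the decomposition of FitzGerald and Horn. Pick $s\in S$. Let $g=G_{:s}/\sqrt{G_{ss}}$, or $g=0$ if $G_{ss}=0$. Put $B=gg^\top$ and $E=G-B$. Then $E\succeq0$, and $E$ vanishes on row and column $s$.

Write $\varphi'(t)=p\operatorname{sign}(t)|t|^{p-1}$, with $\varphi'(0)=0$. Both $\varphi[B]$ and $\varphi'[B]$ are positive semidefinite of rank at most one. By the Schur product theorem,
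$$T=\varphi[B]+\varphi'[B]\circ E\succeq0.$$

If $k=1$, convexity of $\varphi$ shows that $\varphi[G]-T$ is entrywise nonnegative. It vanishes on row and column $s$, so $\varphi[G]\in\mathcal C_S$.

If $k\ge2$, then $p\ge3$, and Taylor's formula gives
$$\varphi[G]=T+(E\circ E)\circ\int_0^1(1-\tau)\,\varphi''[B+\tau E]\,\mathrm d\tau.$$
Here $B+\tau E\succeq0$, $\varphi''(t)=p(p-1)|t|^{p-2}$, and $p-2\ge2(k-1)-1$. By induction, the integral lies in $\mathcal C_{S\setminus\{s\}}$. The matrix $E\circ E$ is positive semidefinite, entrywise nonnegative, and zero on row and column $s$. Entrywise multiplication by it therefore maps $\mathcal C_{S\setminus\{s\}}$ into $\mathcal C_S$. ∎

### B.3 Proof of Proposition 3.2

Here $f(t)=|t|^p/p$. Even exponents are covered by Prop. 3.1.

**Sufficiency.** Hiai (2009) proved that $t\mapsto|t|^p$ preserves positive semidefiniteness of real $n\times n$ matrices when $p>0$ and $p\ge n-2$. With $n=2d$, this gives $\Delta\ge0$ for $p\ge2d-2$.

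For $p\ge2d-1$, apply Lemma 3.3 to the Gram matrix of $(X^0,X^1,Z)$, with weights $\tau_0$, $\tau_1$ and $-1$ on the three families. This gives $Q_\tau\ge0$. Lemma 2.2(a) concludes in both cases.

**Necessity.** Let $e_1,e_2$ be the normalized indicators of the points of a uniform two-point space. Each family below converges, as $\epsilon\to0$, to a family of multiples of $e_1$ that are not all zero. For small $\epsilon$, its law is therefore uniform on two distinct points.

Two such laws have two extreme couplings, the identity and the swap. In the limit, the swap has cross-moment zero and the identity does not. Hence, for small $\epsilon$, the identity is optimal for every pair, including a law paired with itself. So $\mathcal D=\Delta$ on these laws.

For an integer $m$ and $0\le j\le m$, put $c_j=(-1)^j\binom mj$ and $u_j=e_1+\epsilon je_2$. The sum $\sum_jc_jj^k$ is zero for $k<m$ and equals $(-1)^mm!$ for $k=m$. The binomial series gives
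$$\sum_{i,j}c_ic_j|\langle u_i,u_j\rangle|^p=\sum_{k\ge m}\binom pk\epsilon^{2k}\Big(\sum_jc_jj^k\Big)^2=\binom pm(m!)^2\epsilon^{2m}+O(\epsilon^{2m+2}).\tag{2}$$

*Case 1: $p<2d-2$ is not an integer.* Take $m=\lfloor p\rfloor+2\le2d-1$, so that $\binom pm<0$. Let $X=(|c_j|^{1/p}u_j)_{j\text{ even}}$ and $Y=(|c_j|^{1/p}u_j)_{j\text{ odd}}$. Both have length at most $d$. The quantity $p\Delta(X,Y)$ equals (2), which is negative for small $\epsilon$.

*Case 2: $p\le2d-3$ is an odd integer.* Take $m=p+1$, so that (2) is exactly zero. Define $X$ and $Y$ as above, and append $z=\epsilon e_2-\epsilon^2e_1$ to $Y$. Both families have length $(p+3)/2\le d$. We have $\langle u_j,z\rangle=\epsilon^2(j-1)$ and
$$\sum_jc_j|j-1|^p=\sum_jc_j(j-1)^p+2c_0=2.$$
Therefore
$$p\Delta(X,Y)=-4\epsilon^{2p}+\epsilon^{2p}(1+\epsilon^2)^p<0$$
for small $\epsilon$. This completes (a).

*Case 3: $2d-2<p<2d-1$.* Take $m=2d$, so that again $\binom pm<0$. Let $Z=(|c_j|^{1/p}u_j)_{j\text{ odd}}$, of length $d$. Split the $d+1$ vectors $(2c_j)^{1/p}u_j$ with $j$ even into two nonempty families $X^0$ and $X^1$. Then $pQ_{1/2}$ equals (2) and is negative, so the triangle inequality fails. With (a), this proves (b). ∎

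### B.4 Proof of Proposition 3.4

Signed permutations of a family do not change $\Phi$, which proves one direction. Conversely, suppose $\Delta(X,Y)=0$ for an optimal coupling. The triangle inequality gives $\Delta(X,Z)=\Delta(Y,Z)$ for every $Z=(z)$. Taking first $z=0$ and then a general $z$, we get
$$\sum_if(\langle X_i,z\rangle)=\sum_jf(\langle Y_j,z\rangle).$$
Scaling $z$, and comparing coefficients if $f$ is a series, gives the same identity for $|t|^p$ with some $p\ne2$.

Both families are linearly independent. So the maps $z\mapsto(\langle X_i,z\rangle)_i$ and $z\mapsto(\langle Y_j,z\rangle)_j$ are onto, and they have the same kernel. They therefore differ by a surjective linear isometry $\ell_p^{d_x}\to\ell_p^{d_y}$. For $p\neq2$, such an isometry is a signed permutation (Lamperti, 1958). ∎

### B.5 Proof of Proposition 3.5

The quadratic case is GW. Conversely, if $\mathcal D$ is symmetric, then so is $\Phi$, by Lemma 2.2(b). For a unit vector $u$, the families $(u)$ and $(au,bu)$ give $f(\sqrt{a^2+b^2})=f(a)+f(b)$. Thus $t\mapsto f(\sqrt t)$ is continuous and additive, hence linear. ∎

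## C Appendix for Section 4

We first check that $\Delta\ge0$. Let $G_X,G_Y$ be the Gram matrices of the two families, and let $a_k,b_k$ be the singular vectors of their cross-moment. By Cauchy–Schwarz,
$$\sigma_k\le\tfrac12(a_k^\top G_Xa_k+b_k^\top G_Yb_k).$$
Since $f$ is convex and nondecreasing on $[0,\infty)$, we get $2f(\sigma_k)\le f(a_k^\top G_Xa_k)+f(b_k^\top G_Yb_k)$. Jensen's inequality gives $\sum_kf(a_k^\top G_Xa_k)\le\operatorname{tr}f(G_X)$, and likewise for $Y$. Summing over $k$ proves the claim.

### C.1 Proof of Proposition 4.2(a)

By Lemma 2.2(b), $\sqrt\Delta$ is a pseudometric.

**Regularity and convexity.** Let $g(s)=f(e^s)$. This function is convex, and $g$ and its one-sided derivatives tend to zero at $-\infty$. Any three points of a pseudometric space can be placed in the Euclidean plane with the same distances. Applying this to the families $(e^{s_a}u)$, for a unit vector $u$, gives
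$$\sum_{a,b=1}^3v_av_b\,g(s_a+s_b)\ge0\qquad\text{whenever }v_1+v_2+v_3=0.$$

This property survives convolution of $g$ with a smooth, nonnegative, compactly supported kernel. For smooth $g$, let the three points coalesce, with weights approximating the second derivative plus $\theta$ times the first. We obtain
$$g''''+2\theta g'''+\theta^2g''\ge0,\qquad\text{that is,}\qquad(e^{\theta s}g'')''\ge0.$$
Removing the convolution, the distribution $e^{\theta s}g''$ is a convex function for every real $\theta$. So $g''$ is continuous. Minimizing the midpoint convexity inequality over $\theta$ yields
$$g''(s)^2\le g''(s+u)\,g''(s-u)\qquad\text{for all }s,u.$$

If $g''$ vanished at one point, it would vanish everywhere, and $f$ would be zero. Hence $g''>0$, $g'>0$, and $\log g''$ is convex. Thus $f$ has a profile, given by $h(g'(s))=g''(s)$. Its right derivative at $g'(s)$ is $(\log g'')'(s)$, so $h$ is convex. Also $h(0+)=0$, because $g''$ is positive, convex and integrable at $-\infty$.

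**The bound $h(w)\le2w$.** Suppose it fails. Then there is $p>2$ with $(\log g'')'(s)\ge p$ for all large $s$. Put
$$H(t)=g''(\log t)/t^2,\qquad\kappa(t)=f'(t)/t=w(t)/t^2.$$
Then $f''\le H$, the function $H$ is eventually increasing, and $\kappa(t)\to\infty$.

There is a sequence $T\to\infty$ along which $H(T)/\kappa(T)^2\to0$. Otherwise $(-1/w)'=tH/w^2\ge\epsilon t^{-3}$ for some $\epsilon>0$ and all large $t$. Integrating to infinity would give $\kappa\le2/\epsilon$.

Fix $\theta>f(1)$, and set $\eta=\theta/\kappa(T)$ and $c=T-\eta$. For orthonormal $e_1,e_2$, take
$$X^0=(\sqrt c\,e_1+\sqrt\eta\,e_2),\qquad X^1=(\sqrt c\,e_1-\sqrt\eta\,e_2),\qquad Z=(\sqrt c\,e_1,\ e_2).$$
This is a test of Clarkson type, as used by Vuong and Osaka for powers. The inequality $Q_{1/2}\ge0$ reads
$$\tfrac12f(c+\eta)+\tfrac12f(c-\eta)-f(c)+f(1)\ \ge\ 2\big[f(\sqrt{c^2+\eta})-f(c)\big].$$

The left side is at most $\frac12\eta^2H(T)+f(1)$, which tends to $f(1)$. On the right,
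$$f'(c)\ge T\kappa(T)-\eta H(T)\sim T\kappa(T),\qquad\sqrt{c^2+\eta}-c\sim\frac{\eta}{2T}.$$
By convexity of $f$, the right side has lower limit at least $\theta$. This contradicts $\theta>f(1)$. ∎

### C.2 Proof of Proposition 4.2(b)

Let $x(w)=t^2$ when $w=tf'(t)$, so that $(\log x)'=2/h$. Define
$$U(w)=\frac1{x(w)},\qquad V(w)=\frac w{x(w)},\qquad\Xi(w,w')=\frac{V(w)-V(w')}{U(w)-U(w')},$$
with derivatives used on the diagonal. Call an open half-plane *admissible* if its boundary passes through $0$ and it contains $1$.

**Step 1: $\Xi$ maps $\mathbb H\times\mathbb H$ holomorphically into the closure of $\mathbb H$, for every admissible $\mathbb H$.**

Since $h(w)/w$ is operator monotone with values in $[1,2]$, the function $2-2w/h(w)$ is operator monotone with values in $[0,1]$. Löwner's integral representation (Bhatia, 1997, §V.4) gives
$$2-\frac{2w}{h(w)}=\int_{[0,\infty)}\frac w{w+c}\,\mathrm d\rho(c),$$
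where the positive measure $\rho$ has mass $|\rho|\le1$. Put $y=1/w$ and $m(y)=V(1/y)$. Then
$$(\log m)'(y)=w\Big(\frac{2w}{h(w)}-1\Big)=\frac{1-|\rho|}y+\int\frac{c\,\mathrm d\rho(c)}{1+cy}=\int\frac{\mathrm d\nu(a)}{y+a},$$
for a positive measure $\nu$ on $[0,\infty)$ of mass at most one. Thus
$$\log m(y)=\log m(1)+\int\log\frac{y+a}{1+a}\,\mathrm d\nu(a)$$
extends holomorphically to $\mathbb C\setminus(-\infty,0]$. So do $U$ and $V$, and $f$ is analytic on $(0,\infty)$.

The set $\mathbb H^{-1}$ of inverses of points of $\mathbb H$ is also an admissible half-plane. For $\zeta\in\mathbb H^{-1}\cup\{0\}$, consider $G(y)=\log(y+\zeta)+\log m(y)$ on $\mathbb H^{-1}$. Its derivative takes values in the convex cone $\mathbb H$. Averaging along a segment gives
$$\frac{G(y)-G(y')}{y-y'}\in\mathbb H,$$
so $G$ is injective. Arguments of points of $\mathbb H^{-1}$ lie in an open interval of length $\pi$. Since $|\nu|\le1$, we have $|\operatorname{Im}(G(y)-G(y'))|<2\pi$. Hence $e^G=(y+\zeta)m(y)$ is injective, with nonzero derivative.

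Now $U=y\,m(y)$ and $V+bU=b\,(y+1/b)\,m(y)$. So for every $b\in\mathbb H$, the divided differences of $U$ and of $V+bU$ never vanish on $\mathbb H^2$. Their ratio is $\Xi+b$. Therefore $\Xi$ is holomorphic on $\mathbb H^2$ and avoids $-\mathbb H$.

**Step 2: a concave trace function.** Let $L_W$ and $R_W$ be left and right multiplication by $W$, acting on matrices with the Frobenius inner product. For real symmetric $K$ and $W\succ0$, set
$$\mathcal E_K(W)=\langle K,\Xi(L_W,R_W)K\rangle=\sum_{k,l}\Xi(w_k,w_l)K_{kl}^2,$$
where the sum is written in an eigenbasis of $W$. We show that $\mathcal E_K$ is concave, by the method of Epstein (1973).

Fix a real symmetric $J$, and let $e(z)=\mathcal E_K(W+zJ)$. For $\operatorname{Im}\zeta>0$, the numerical range of $W+J/\zeta$ lies in the admissible half-plane $\mathbb H=\{z:\operatorname{Im}(\zeta z)>0\}$. The same holds for the two commuting multiplication operators by this matrix.

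Andô's inequality (1963) states that $\|\varphi(S,T)\|\le\sup|\varphi|$ for commuting strict contractions $S,T$ and $\varphi$ holomorphic on the bidisc. Apply it after Cayley transforms in both variables and in the value of $\Xi$. By Step 1, the numerical range of $\Xi(L,R)$ lies in the closure of $\mathbb H$.

Hence $\omega(\zeta)=\zeta\,e(1/\zeta)$ is holomorphic on the upper half-plane, with nonnegative imaginary part. Near infinity,
$$\omega(\zeta)=e(0)\zeta+e'(0)+\frac{e''(0)}{2\zeta}+O(\zeta^{-2}),$$
with real coefficients. Nevanlinna's representation gives $\operatorname{Im}\omega(iy)\ge e(0)\,y$ for $y>0$. Letting $y\to\infty$ yields $e''(0)\le0$.

**Step 3: derivatives of $\Phi$.** Put $\phi(x)=f(\sqrt x)$ and $\psi(x)=2x\phi'(x)$. Then $\psi$ is the inverse of $w\mapsto x(w)$. Let $A\succ0$ have eigenvalues $x_k$, and write $w_k=\psi(x_k)$.

Differentiate $\Phi(A,I+\epsilon K)=\operatorname{tr}\phi(A+\epsilon A^{1/2}KA^{1/2})$ at $\epsilon=0$. The first derivative is $\frac12\operatorname{tr}K\psi(A)$. The second is
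$$\sum_{k,l}x_kx_l\,\frac{\phi'(x_k)-\phi'(x_l)}{x_k-x_l}K_{kl}^2=\frac12\sum_{k,l}\frac{x_lw_k-x_kw_l}{x_k-x_l}K_{kl}^2=-\frac12\,\mathcal E_K(\psi(A)).$$

For $B\succ0$, call a curve $(A_\tau)$ a *$B$-segment* if $\psi(B^{1/2}A_\tau B^{1/2})$ is affine in $\tau$. Any two positive definite matrices are joined by one. Since $\Phi$ depends only on the eigenvalues of the product of its arguments,
$$\Phi(A,B^{1/2}B'B^{1/2})=\Phi(B^{1/2}AB^{1/2},B').$$
Step 2 therefore gives, along every $B$-segment and for every symmetric $K$:
$$\partial_\epsilon\Phi(A_\tau,B+\epsilon K)\big|_0\text{ is affine in }\tau,\qquad\partial_\epsilon^2\Phi(A_\tau,B+\epsilon K)\big|_0\text{ is convex in }\tau.\tag{3}$$

**Step 4: from local to global.** This is the cross-curvature argument of Kim and McCann (2012). Let $(A_\tau)$ be a $P$-segment and let $B\succ0$. We claim that
$$\tau\mapsto\Phi(A_\tau,B)-\Phi(A_\tau,P)\quad\text{is convex.}\tag{4}$$

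Fix $\tau^*$. Let $A,\dot A,\ddot A$ be the value and derivatives of the curve at $\tau^*$. Let $(B_u)$ be the $A$-segment from $P$ to $B$, and set
$$\chi(u)=\partial_\tau^2\Phi(A_\tau,B_u)\big|_{\tau^*}=\partial_\epsilon^2\Phi(A+\epsilon\dot A,B_u)\big|_0+\partial_\epsilon\Phi(A+\epsilon\ddot A,B_u)\big|_0.$$
By (3) and the symmetry of $\Phi$, the function $\chi$ is convex. By the first part of (3),
$$\chi'(0)=\partial_\tau^2\partial_\epsilon\Phi(A_\tau,P+\epsilon\dot B_0)\big|_{\tau=\tau^*,\,\epsilon=0}=0.$$
Hence $\chi(1)\ge\chi(0)$, which is (4).

**Step 5: the triangle inequality.** As in Vuong and Osaka's proof for powers, we apply convexity once in each variable. Define the symmetric function
$$\Gamma(A,B)=\Phi(A,B)-\Phi(A,P)-\Phi(P,B)+\Phi(P,P).$$
For positive definite $A_0,A_1,P$, let $(A_\tau)$ be the $P$-segment from $A_0$ to $A_1$. By (4),
$$Q_\tau=\sum_{a,b}\tau_a\tau_b\Gamma(A_a,A_b)\ge\sum_b\tau_b\Gamma(A_\tau,A_b)\ge\Gamma(A_\tau,A_\tau)=\Delta(A_\tau,P)\ge0.$$
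Singular matrices follow by continuity. Lemma 2.2(a) shows that $\mathcal R$ is metric.

Finally, suppose $\Delta(A,B)=0$. As in B.4, $\Phi(A,zz^\top)=\Phi(B,zz^\top)$ for all $z$. This says that $f(\sqrt{z^\top Az})=f(\sqrt{z^\top Bz})$. Since $f$ is strictly increasing, $A=B$. After padding with zeros, the two families then differ by an orthogonal matrix. The converse holds by orthogonal invariance of $F$. ∎

### C.3 Proof of Proposition 4.3

**The two known cases.** Both are metric by Prop. 4.2(b). Let $(X,Y)$ be optimally coupled.

- If $f=c|t|$, then $\Delta(X,Y)=c\min_O\|X-OY\|^2$. Take $Z=(X+OY)/2$ for a minimizing $O$.
- If $f=ct^2$, then $\Delta(X,Y)=c\|A-B\|_F^2$. Take the concatenation $Z=(X,Y)/\sqrt2$.

In both cases $\Delta(X,Z)$ and $\Delta(Z,Y)$ are at most $\frac14\Delta(X,Y)$. The triangle inequality then makes the law of $Z$ a midpoint.

**Midpoints force a power.** Assume that $\mathcal R$ is metric and that midpoints exist, and let $g$ be as in C.1. Let $\gamma$ be a midpoint of the Dirac masses at $e^s$ and $e^t$ on the line, with $s<t$. Let $\mu$ be the norm of the mean of $\gamma$. Since $\sigma_1(\Sigma_\gamma)\ge\mu^2$, for $a>0$ we have
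$$\mathcal D(\delta_a,\gamma)=f(a^2)+F(\Sigma_\gamma)-2f(a\mu)\ge\mathcal D(\delta_a,\delta_\mu).$$
So $\delta_\mu$ is also a midpoint.

For intervals $I$ and $J$, write $[I,J]=\iint_{I\times J}g''(a+b)\,\mathrm da\,\mathrm db$. The value of $\mathcal D$ between two Dirac masses on $[0,\infty)$ is $[I,I]$, where $I$ is the interval between their logarithms. This is strictly increasing in $I$, so $u=\log\mu$ lies in $(s,t)$.

With $I=[s,u]$ and $J=[u,t]$, equality in the triangle inequality reads $[I,J]^2=[I,I]\,[J,J]$. For $a,a'\in I$ and $b,b'\in J$, log-convexity gives
$$g''(a+b)\,g''(a'+b')\le g''(a+a')\,g''(b+b').$$
The two sides have equal integrals and are continuous, so they agree everywhere. In particular, $g''(s+t)^2=g''(2s)\,g''(2t)$. As $s<t$ are arbitrary, $\log g''$ is affine. Thus $f=c|t|^p$, with $1\le p\le2$ by convexity and Prop. 4.2(a).

**Intermediate powers have no midpoints.** Let $f=|t|^p$ with $1<p<2$. Put $q=p/(p-1)>2$, and take $\eta>0$ small. Let $\alpha_0=\delta_{\sqrt{1+\eta}}$. Let $\alpha_1$ be a compactly supported measure on the line with second moment $1+\eta$ and mean $(1-\eta)/\sqrt{1+\eta}$. These two measures have a unique coupling.

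Suppose they have a midpoint, and glue optimal couplings to obtain $X^0,X^1,Z$. Then $Q_{1/2}=0$. The moments show that $X^0=e_1+\sqrt\eta\,e_2$ and $X^1=e_1-\sqrt\eta\,e_2$ for some orthonormal $e_1,e_2$.

Put $P=\sum_jZ_jZ_j^\top$ and $c_i=\langle e_i,Pe_i\rangle$. Concavity of $t^{p/2}$ and Hölder's inequality give
$$\Phi(X^0,Z)+\Phi(X^1,Z)\le2(c_1+\eta c_2)^{p/2}\le2(1+\eta^q)^{p/(2q)}(c_1^p+c_2^p)^{1/2}.$$
Also $\Phi(Z,Z)=\operatorname{tr}P^p\ge c_1^p+c_2^p$. Completing the square,
$$Q_{1/2}\ge\tfrac12(1+\eta)^p+\tfrac12(1-\eta)^p-(1+\eta^q)^{p/q}=\tfrac{p(p-1)}2\eta^2+o(\eta^2)>0.$$
This contradicts $Q_{1/2}=0$. ∎
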